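# Active Estimation of Tail Probabilities and Quantiles of a Smooth Regression Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a tail probability or a quantile of $\eta(X)$, where $\eta$ is an $\alpha$-Hölder regression function of $d$ variables with a regular level set. The learner sees a pool of $m$ points, each carrying one noisy label, and may reveal $n$ of the labels. For every $\alpha>1$ and every $d$, we determine two thresholds up to logarithmic factors. Accuracy $\epsilon$ is attainable if and only if $m\gtrsim\epsilon^{-\nu}$, and it is attainable with the optimal number $\epsilon^{-2}$ of labels if and only if $m\gtrsim\epsilon^{-\mu}$, where

$$\nu=\max\Big\{\frac{2\alpha+1}{\alpha},\ \frac{4\alpha+d+1}{4\alpha-2},\ \frac{2\alpha+d}{\alpha^2}\Big\},\qquad \mu=\max\Big\{\frac{2\alpha+1}{\alpha},\ \frac{d+2}{2\alpha-1},\ \frac{3\alpha+d-1}{\alpha^2}\Big\}.$$

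The first threshold also gives the minimax rate $n^{-1/\nu}$ of passive estimation. To our knowledge, this rate was previously known only when $\alpha$ is large relative to $d$.

## 1 Introduction

Let $\eta(x)=\mathbb E[Y\mid X=x]$. We consider the estimation of $F(\lambda)=\mathbb P(\eta(X)\le\lambda)$ and of the quantiles of $F$. These numbers tell us what fraction of patients exceed a given risk, or which cutoff sends exactly ten percent of cases to an expert. In nested simulation they give the probability of a large loss and the value-at-risk.

If the same point can be queried repeatedly, about $\epsilon^{-2}$ queries suffice in any dimension. In most learning problems, however, an individual supplies only one outcome, and the learner must borrow information from nearby points. We study two settings of this kind. In **Setting 1** the whole pool may be labelled, which is passive learning, and we ask how large the pool must be. In **Setting 2** only $\tilde O(\epsilon^{-2})$ labels may be revealed, and we ask the same question.

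**Prior Work:** With repeated queries, Giles and Haji-Ali (2019) estimate $F(\lambda)$ at cost $O(\epsilon^{-2}\log^2(1/\epsilon))$, and Crépey et al. (2024) estimate a quantile at cost $O(\epsilon^{-2}\log^{5/2}(1/\epsilon))$. Wang et al. (2022) study the same query model as an infinite-armed bandit. These methods do not apply when each point has one label.

Regression-based estimators were analyzed by Hong et al. (2017), Wang et al. (2024) and Liu et al. (2023). Their upper bounds deteriorate with $d$ at fixed smoothness. The closest result is due to Chen and Gao (2025). They obtain the univariate minimax rate $n^{-\alpha/(2\alpha+1)}$ for integrals over contour sets, under conditions that require $\alpha$ to grow with $d$. In active learning, one can learn the entire level set and then measure it. The algorithm of Locatelli et al. (2017) does this with $\tilde O(\epsilon^{-(2\alpha+d-1)/\alpha})$ labels.

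**Contributions:** In Section 3 we give an estimator that uses $\tilde O(\epsilon^{-\nu})$ labelled points, and an active algorithm that reveals $\tilde O(\epsilon^{-2})$ labels from a pool of size $\tilde O(\epsilon^{-\mu})$. In Section 4 we prove that both exponents are optimal among all adaptive algorithms. In particular, the univariate passive rate is attainable, up to logarithms, exactly when
$$d\le\min\{4\alpha-1-2/\alpha,\ 2\alpha^2-\alpha\}.$$

## 2 Preliminaries

The input $X$ is uniform on the torus $[0,1)^d$, and $Y\in[0,1]$. For $\delta\in(0,1)$, the $\delta$-quantile is $\lambda_\delta=\inf\{\lambda:F(\lambda)\ge\delta\}$.

**Sampling model.** The pool consists of $m$ i.i.d. copies of $(X,Y)$. The learner sees all the inputs and sequentially reveals at most $n$ labels. An algorithm is *$\epsilon$-accurate* if its error is at most $\epsilon$ with probability at least $3/4$, for every distribution satisfying the assumptions below.

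### 2.1 Definitions and Assumptions

Fix $\alpha>1$ and let $\ell=\lceil\alpha\rceil-1$.

**Definition 1.** For $0<h\le1$, the Hölder norm at scale $h$ is
$$\|u\|_{\alpha,h}=\sum_{i=0}^{\ell}h^i\|D^iu\|_\infty+h^\alpha\sup_{x\ne x'}\frac{|D^\ell u(x)-D^\ell u(x')|}{|x-x'|^{\alpha-\ell}}.$$

**Assumptions:** Let $\lambda$ be the given threshold, or the unknown quantile $\lambda_\delta$.

- **(HÖ)** $\|\eta\|_{\alpha,1}\le L$.
- **(RG)** $|\nabla\eta(x)|\ge\kappa$ whenever $|\eta(x)-\lambda|\le\kappa$.

We call a function with these two properties *$(L,\kappa)$-regular*. Throughout, $\epsilon$ is small and $\Lambda=\log(1/\epsilon)$. Constants depend only on $\alpha,d,L,\kappa$, and $\tilde O$ hides powers of $\Lambda$.

Fix a smooth kernel $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\ell$. Write $\varphi_h=h^{-d}\varphi(\cdot/h)$. The norm $\|u\|_{\alpha,h}$ is nondecreasing in $h$, and the Leibniz and Taylor formulas give
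$$\|uv\|_{\alpha,h}\lesssim\|u\|_{\alpha,h}\|v\|_{\alpha,h},\qquad \|u-u*\varphi_h\|_{\alpha,h}\lesssim h^\alpha\|u\|_{\alpha,1}.\tag{1}$$
If $\|u\|_{\alpha,h}\lesssim h^\alpha$ and $h=o(1)$, then $\|u\|_{\alpha,1}\lesssim1$ and $u$ is $o(1)$ in $C^1$. Hence $\eta+u$ is $(C,\kappa/2)$-regular. From now on, "regular" refers to these relaxed constants.

**Lemma 1.** *There is a constant $b_0\in(0,\kappa/2]$ such that every regular $f$ has the following properties.*

*(a) For every $t>0$ and every cube $Q$ of side $h\le1$, $\operatorname{vol}(Q\cap\{|f-\lambda|\le t\})\lesssim th^{d-1}$.*

*(b) If $f$ takes the value $\lambda$ and $t\le b_0$, then $\{\lambda-t<f\le\lambda\}$ and $\{\lambda<f\le\lambda+t\}$ have volume $\gtrsim t$.*

*(c) Let $b\le b_0$ and $b\le h\le1$. If $\Gamma$ is supported in $[\lambda-b,\lambda+b]$ and is orthogonal to polynomials of degree at most $2\ell$, then*
$$\Big|\int\Gamma(f)\,u\Big|\lesssim b\,\|\Gamma\|_\infty\big((b/h)^\alpha+b^{\alpha-1}\big)\|u\|_{\alpha,h}.$$

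The proof is in Appendix A. Whenever $h^\alpha\le b$, parts (a) and (c) give
$$\Big|\int\Gamma(f)\,u\Big|\lesssim b\,\|\Gamma\|_\infty\min(1,b/h)^\alpha\,\|u\|_{\alpha,h}.\tag{2}$$
For $h\le b$, this bound does not need orthogonality.

## 3 Estimation Algorithms

Both algorithms split $F(\lambda)$ into contributions from bands of decreasing width around the level set. Smoothing the indicator in multilevel estimation is a device used by Giles et al. (2015).

Let $\rho$ be a polynomial multiple of $e^{-1/(1-4t^2)}\mathbb 1\{|t|<1/2\}$ with integral one and vanishing moments of orders $1,\dots,2\ell+1$. Put $S(t)=\int_t^\infty\rho$, and define
$$G_{b_0}(t)=S\Big(\frac{t-\lambda}{b_0}\Big),\qquad G_b(t)=S\Big(\frac{t-\lambda}{b}\Big)-S\Big(\frac{t-\lambda}{2b}\Big)\quad\text{for } b=2^{-i}b_0,\ i\ge1.$$
The standard Gevrey bound for this bump function gives
$$\|G_b^{(k)}\|_\infty\le C^{k+1}(k!)^2b^{-k}.\tag{3}$$
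For $b<b_0$, integration by parts shows that $G_b$ and its derivatives satisfy the conditions on $\Gamma$ in Lemma 1(c). The derivatives of $G_{b_0}$ satisfy the support condition.

Let $D_b=\int G_b(\eta)$. By telescoping and dominated convergence, these numbers sum to $F(\lambda)$. Lemma 1(c) with $u=1$ and $h=1$ gives $|D_b|\lesssim b^\alpha$. Therefore
$$F(\lambda)=\sum_{b\in\mathcal B}D_b+O(\epsilon),\qquad \mathcal B=\{2^{-i}b_0:\ i\ge0,\ 2^{-i}b_0\ge\epsilon^{1/\alpha}\}.\tag{4}$$
There are $O(\Lambda)$ levels in $\mathcal B$. Both algorithms use Taylor expansions of order $K=\lceil\Lambda\rceil$.

### 3.1 Setting 1: The whole pool is labelled

**Outline of Algorithm 1.** We expand $D_b$ around a pilot estimate and split each power of the pilot's error by resolution. Each resulting product is either estimated without bias or dropped. This follows the approach to smooth integral functionals of Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). Here the coefficients grow like $b^{-k}$, and the cancellation in (2) determines which products can be dropped.

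**Steps of Algorithm 1.** Set
$$m_0=\epsilon^{-\nu},\quad h_*=m_0^{-1/(2\alpha+d)},\quad h_j=2^{-j}h_*/\Lambda^3,\quad m_1=\lceil\Lambda^2h_0^{-(2\alpha+d)}\rceil.$$
Let $J$ be the least $j\ge0$ with $h_j^\alpha\le\epsilon$.

1. From $m_1$ points, compute $\hat\eta(x)=m_1^{-1}\sum Y\varphi_{h_0}(x-X)$.
2. Take $K$ further folds with independent $\mathrm{Poisson}(m_1)$ sizes. Let $\Delta_0=\varphi_{h_0}$ and $\Delta_j=\varphi_{h_j}-\varphi_{h_{j-1}}$. From fold $i$, compute
$$\hat g_j^{(i)}(x)=m_1^{-1}\sum(Y-\hat\eta(X))\,\Delta_j(x-X).$$
3. Consider all $b\in\mathcal B$, $1\le k\le K$ and $\mathbf j\in\{0,\dots,J\}^k$. Put $q=k-1$ and $s=\sum_i j_i-\max_i j_i$. For $q\ge1$, put $z=h_*2^{-s/q}$. *Retain* $(b,k,\mathbf j)$ if $k=1$ or if
$$B:=(z^\alpha/b)^q\min(b,z)^\alpha>\epsilon.$$
4. Return
$$\sum_{b\in\mathcal B}\int G_b(\hat\eta)+\sum_{\text{retained}}\int\frac{G_b^{(k)}(\hat\eta)}{k!}\prod_{i=1}^k\hat g^{(i)}_{j_i}.$$

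**Theorem 1.** *Under (HÖ) and (RG), with $m=n=\tilde O(\epsilon^{-\nu})$, Algorithm 1 estimates $F(\lambda)$ within $O(\Lambda^3\epsilon)$ with probability at least $0.9$.*

The proof is in Appendix B.

### 3.2 Setting 2: Only $\tilde O(\epsilon^{-2})$ labels are revealed

**Outline of Algorithm 2.** We estimate each $D_b$ by sampling random cells. A cell is discarded once a confidence interval places it away from the threshold, as in Locatelli et al. (2017) and Shekhar et al. (2019). In a surviving cell we locate the band of width $b$, and then label further points only inside it. The balance of variance and cost across levels is the one found in adaptive multilevel Monte Carlo (Giles and Haji-Ali, 2019).

**Steps of Algorithm 2.** Split the pool evenly among the levels, and let $\bar h=\epsilon^{1/(2\alpha-1)}$. At level $b$, use a grid whose side $h$ is the largest reciprocal of an integer not exceeding $\max\{\bar h,(\epsilon/b^{\alpha-1})^{1/\alpha}\}$. Set
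$$w=\max(h,b),\quad N=\lceil b^2/(w\epsilon^2)\rceil,\quad N_1=\lceil\Lambda^8/b^2\rceil,\quad N_2=\lceil w/b^3\rceil.$$
A request for a uniform point in a cell is served by its next unused pool point. Estimate $D_b$ by the average of $N$ draws of the following variable $Z$, and return the sum over levels.

1. *Screen.* Pick a cell $Q$ uniformly. If $b<b_0$, then for $t=1,\frac12,\frac14,\dots$, as long as $t\ge w$, label $\lceil\Lambda^2/t^2\rceil$ points of $Q$. If their mean differs from $\lambda$ by more than $C_0t$, return $Z=0$. Here $C_0$ is a large constant.
2. *Localize.* Let $Q^+$ be the block of $3^d$ cells centred at $Q$. For $i=0,\dots,K+1$, label $N_1$ uniform points of $Q^+$ and compute
$$\hat\eta_i(x)=(3h)^dN_1^{-1}\sum Y\varphi_h(x-X),\qquad x\in Q.$$
For $r\in\{0,1\}$, define
$$A_r=\sum_{k=0}^K\frac{G_b^{(k+r)}(\hat\eta_0)}{k!}\prod_{i=1}^k(\hat\eta_i-\hat\eta_0).$$
3. *Correct.* Take $N_2$ further points of $Q$, and label those with $|\hat\eta_0(X)-\lambda|\le b$. The function $A_1$ vanishes at the others. Return
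$$Z=\frac1{N_2}\sum\big[A_0(X)+A_1(X)\,(Y-\hat\eta_{K+1}(X))\big].$$

The algorithm aborts if it exhausts a cell or its label budget.

**Theorem 2.** *Under (HÖ) and (RG), with $m=\tilde O(\epsilon^{-\mu})$ and $n=\tilde O(\epsilon^{-2})$, Algorithm 2 estimates $F(\lambda)$ within $O(\Lambda\epsilon)$ with probability at least $0.9$.*

**Corollary 1.** *With either set of budgets, there are $\epsilon$-accurate algorithms for $F(\lambda)$ and for $\lambda_\delta$.*

Both statements are proved in Appendix C.

## 4 Lower Bounds

We use three pairs of hypotheses. The first shifts the level set inside a thin slab. The second places bumps with random signs along the level set, as in lower bounds for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). The third hides the position of the level set and correlates it with the phase of a small oscillation. It uses moment matching in the manner of Lepski et al. (1999).

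**Theorem 3.** *Let $L$ be large enough and $\kappa$ small enough. Suppose an algorithm is $\epsilon$-accurate for $F(1/2)$ or for the median, even if only for binary labels. Then*
$$m\ge\Lambda^{-C}\epsilon^{-\nu},\qquad n\gtrsim\epsilon^{-2},\qquad n\ge\Lambda^{-C}\epsilon^{-2}\min\Big\{\frac{\epsilon^{-\mu}}{m},\ \epsilon^{-2/(2\alpha-1)}\Big\}.$$

Thus a pool polynomially smaller than $\epsilon^{-\mu}$ forces polynomially more than $\epsilon^{-2}$ labels. The proof is in Appendix D.

## 5 Discussion

**Comparison of rates.** The table lists exponents of $1/\epsilon$. The plug-in column corresponds to estimating $\eta$ uniformly within $\epsilon$.

| $(\alpha,d)$ | Plug-in samples | Optimal passive samples, $\nu$ | Pool needed for $\epsilon^{-2}$ labels, $\mu$ |
|---|---|---|---|
| $(2,3)$ | $7/2$ | $5/2$ | $5/2$ |
| $(3/2,4)$ | $14/3$ | $28/9$ | $10/3$ |
| $(2,10)$ | $7$ | $7/2$ | $4$ |
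| $(4,30)$ | $19/2$ | $47/14$ | $32/7$ |

**Why $\alpha^2$ appears.** An oscillation of height $\epsilon$ can have wavelength $b=\epsilon^{1/\alpha}$. Whether it moves the level set inward or outward depends on where the level set lies, to within $b$. That position can change by $b$ over a distance $b^{1/\alpha}=\epsilon^{1/\alpha^2}$. The learner therefore needs $b^{-2}$ points in a cell of this size, which gives the third term of $\nu$. For the labels spent on localization to pay off, another $b^{-2}$ points of the cell must lie inside the band. This gives the third term of $\mu$.

## 6 Conclusions and Future Work

We determined, up to logarithmic factors, the pool size at which estimation becomes possible and the pool size at which $\epsilon^{-2}$ labels suffice. We have not determined the logarithmic factors, or the exact label complexity between the two thresholds. Our algorithms use the marginal distribution and the smoothness parameters, and removing this knowledge is a natural next step.

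## Appendix A: Proof of Lemma 1

Since $\alpha>1$, the gradients of regular functions are equicontinuous. Hence there are constants $r_0,c>0$ with the following property. If a cube of side $r_0$ meets $\{|f-\lambda|\le\kappa/2\}$, then one partial derivative of $f$ has absolute value at least $c$ throughout the concentric cube of side $3r_0$. Consider segments of the larger cube in that coordinate direction. Along each of them, $f$ is monotone with speed between $c$ and $C$.

Take $b_0\le\min(\kappa/2,cr_0/2,1)$. If a segment meets $\{|f-\lambda|\le b_0\}$ inside the smaller cube, then its image under $f$ contains $[\lambda-b_0,\lambda+b_0]$.

**(a)** Each segment meets $\{|f-\lambda|\le t\}$ in length at most $2t/c$. Fubini's theorem gives the claim for $h\le r_0$ and $t\le\kappa/2$. A larger cube is covered by boundedly many such cubes, and the claim is trivial for $t>\kappa/2$.

**(b)** Around a point where $f=\lambda$, there is a cube of constant side on which $|f-\lambda|\le b_0$. Every segment through this cube spends length at least $t/C$ in each of the two sets.

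**(c)** Using a fixed smooth partition of unity, we may assume that $u$ is supported in a cube of side $r_0$. On a segment that contributes to the integral, let $\xi$ be the inverse of $f$. The integral along the segment is
$$\int_{\lambda-b}^{\lambda+b}\Gamma(t)\,u(\xi(t))\,|\xi'(t)|\,dt.$$
By the inverse function theorem, $\xi$ has bounded $C^\alpha$ norm. The chain rule gives $\|u\circ\xi\|_{\alpha,h}\lesssim\|u\|_{\alpha,h}$.

On the interval of integration, $u\circ\xi$ is therefore within $C(b/h)^\alpha\|u\|_{\alpha,h}$ of a polynomial of degree $\ell$. Similarly, $|\xi'|$ is within $Cb^{\alpha-1}$ of a polynomial of degree $\ell-1$. The product of these polynomials is orthogonal to $\Gamma$. Subtract it and integrate over the segments. ∎

## Appendix B: Proof of Theorem 1

We first show that the retained terms have small variance. Define
$$V=(m_0b)^{-1/2}(m_0z^db^2)^{-q/2},$$
where the second factor is $1$ if $q=0$. The third term of $\nu$ gives $h_*^\alpha\le\epsilon^{1/\alpha}\le b$ for all $b\in\mathcal B$.

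**Lemma 2.** *Every retained triple satisfies $V\le\epsilon$.*

*Proof.* For $q=0$, this follows from $\nu\ge2+1/\alpha$. For $q\ge1$, write $z=\epsilon^x$ and $b=\epsilon^y$. Then $0\le y\le\alpha x$, because $z^\alpha\le h_*^\alpha\le b$. It suffices to prove
$$q(\alpha x-y)+\alpha\max(x,y)\le1\quad\Longrightarrow\quad 2+y+q(dx+2y)\le(q+1)\nu.$$
If $y<x$, replacing $y$ by $x$ preserves the hypothesis and strengthens the conclusion. So we may assume $x\le y\le\alpha x$. The hypothesis now describes a triangle, and the conclusion is linear. We check the three vertices.

At $(0,0)$ the conclusion is clear. At $(1/\alpha^2,1/\alpha)$, its left side is $(2\alpha+1)/\alpha+q(2\alpha+d)/\alpha^2\le(q+1)\nu$.

At $x=y=1/(\alpha+q(\alpha-1))$, the conclusion reads $\nu\ge(2\alpha+d)/p(k)$, where
$$p(k)=\frac{k(1+k\beta)}{k-c},\qquad \beta=\alpha-1,\qquad c=\frac{d-1}{2\alpha+d}\in[0,1).$$
For $k=2$, the right side is the second term of $\nu$. If $k\ge3$ and $\alpha\le2$, then $p(k)\ge1+3\beta\ge\alpha^2$, so the third term of $\nu$ suffices. If $k\ge3$ and $\alpha>2$, then
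$$p(k)-p(2)=(k-2)\Big(\beta-\frac{c(1+\beta c)}{(k-c)(2-c)}\Big)\ge(k-2)\Big(\beta-\frac{1+\beta}2\Big)\ge0.\qquad∎$$

**The pilot.** Let $\tau=h_0^\alpha\le h_*^\alpha/\Lambda^3$ and $g=\eta-\hat\eta$. For $i\le\ell+1$, Bernstein's inequality shows that $h_0^iD^i\hat\eta(x)$ deviates from its mean by more than $\tau$ with probability at most $Ce^{-cm_1h_0^d\tau^2}\le Ce^{-c\Lambda^2}$. These functions have Lipschitz constants polynomial in $1/\epsilon$. A union bound over a net, together with (1), gives
$$\|g\|_{\alpha,h_0}\lesssim\tau$$
with probability $1-o(1)$. We condition on such a pilot. Then $\hat\eta$ is regular, and $g_j:=g*\Delta_j$ satisfies $\|g_j\|_{\alpha,h_j}\lesssim h_j^\alpha$.

**The expansion.** The sum $\sum_{j\le J}g_j$ is uniformly within $O(\epsilon)$ of $g$. By (3) and Lemma 1(a), substituting it for $g$ changes $D_b=\int G_b(\hat\eta+g)$ by $O(\epsilon)$. The Taylor remainder after order $K$ is at most $(CK\tau/b)^{K+1}\le\epsilon$. Hence
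$$D_b=\int G_b(\hat\eta)+\sum_{k=1}^K\sum_{\mathbf j}T_{b,k,\mathbf j}+O(\epsilon),$$
where
$$T_{b,k,\mathbf j}=\int W\prod_{i=1}^kg_{j_i},\qquad W=\frac{G_b^{(k)}(\hat\eta)}{k!}.$$

**Dropped terms.** Let $h=\min_ih_{j_i}$. Then $h\le z$ and $h^\alpha\le b$. By (1),
$$\Big\|\prod_ig_{j_i}\Big\|_{\alpha,h}\le C^k\tau^q2^{-\alpha s}h^\alpha.$$
Now apply (2) and (3), noting that $h\le b$ at the top level $b=b_0$:
$$|T_{b,k,\mathbf j}|\le(CK)^k(\tau/b)^q2^{-\alpha s}\min(h,b)^\alpha\le(CK)^k\Lambda^{-3q}B.\tag{5}$$
For a dropped term, $B\le\epsilon$.

**Retained terms.** The folds are independent, so the estimate $\hat T$ of $T_{b,k,\mathbf j}$ is unbiased. Since the fold sizes are Poisson, the covariance function $\Sigma_j$ of $\hat g_j^{(i)}$ satisfies
$$|\Sigma_j(x,x')|\lesssim(m_1h_j^d)^{-1}\mathbb 1\{|x-x'|\le4h_j\}\le\tau^22^{jd}.$$
Expanding the product gives
$$\operatorname{Var}\hat T=\sum_{\emptyset\ne I\subseteq[k]}\iint W(x)W(x')\prod_{i\in I}\Sigma_{j_i}(x,x')\prod_{i\notin I}g_{j_i}(x)g_{j_i}(x')\,dx\,dx'.$$
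For each $I$, choose $i^*\in I$ with the largest $j_i$. Then
$$\iint|W(x)W(x')\Sigma_{j_{i^*}}(x,x')|\lesssim\|W\|_2^2/m_1.$$
The remaining factors have product at most $C^k\tau^{2q}2^{ds}$, since $\sum_{i\in I\setminus\{i^*\}}j_i\le s$. Also, $\|W\|_2^2\le(CK/b)^{2k}b$ by (3) and Lemma 1(a). Using $m_1\ge m_0=h_*^{-(2\alpha+d)}$, we obtain
$$\sqrt{\operatorname{Var}\hat T}\le(CK)^k(\tau/b)^q2^{ds/2}(m_0b)^{-1/2}\le(CK)^k\Lambda^{-3q}V.\tag{6}$$

**Summation.** We have $J=O(\Lambda)$. By (4), (5), (6), Lemma 2 and Minkowski's inequality, the conditional root mean square error is at most
$$C\Lambda\epsilon+C\Lambda\epsilon\sum_{k=1}^K(C\Lambda^2)^k\Lambda^{-3(k-1)}\lesssim\Lambda^3\epsilon.$$
Chebyshev's inequality gives the error bound. With probability $1-o(1)$, the algorithm uses at most $2(K+1)m_1=\tilde O(\epsilon^{-\nu})$ points. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

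Fix a level $b$. Extend the pool points of each cell to an infinite i.i.d. sequence, so that the draws of $Z$ are i.i.d. We check at the end that the extension is not used.

**Linearization.** Let $\eta_h=\eta*\varphi_h$ and $e=\eta-\eta_h$. Our choice of $h$ ensures $h^\alpha\le b$ and $h\le\epsilon^{1/\alpha^2}$. Thus $\|e\|_\infty\lesssim b$, and $\eta_h+te$ is regular for $t\in[0,1]$.

Let $I_Q$ be the average over $Q$ of $G_b(\eta_h)+G_b'(\eta_h)e$. Then $|I_Q|\lesssim1$. Taylor's formula, (1) and (2) give
$$|D_b-\mathbb EI_Q|=\Big|\int_0^1(1-t)\int G_b''(\eta_h+te)\,e^2\,dx\,dt\Big|\lesssim\frac{h^\alpha\min(h,b)^\alpha}{b}\le\epsilon.$$
The last step uses $h\le\bar h$ when $b\ge\bar h$, and $h^\alpha b^{\alpha-1}\le\epsilon$ otherwise.

**A good event.** In one draw, let $\mathcal E$ be the event that:

- in each screening round $t$ that is performed, the sample mean is within $t$ of the average of $\eta$ over $Q$;
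- if Step 2 is reached, then $\sup_Q|\hat\eta_0-\eta_h|\le b/\Lambda^3$.

Hoeffding's inequality and a net give $\mathbb P(\mathcal E^c\mid Q)\le\epsilon^4$. There are $O(\Lambda\epsilon^{-2})$ draws in total, so $\mathcal E$ holds in all of them with probability $1-o(1)$.

The oscillation of $\eta$ on $Q$ is $O(h)$. On $\mathcal E$, and for large enough $C_0$, a discarded cell therefore has $|\eta_h-\lambda|>b$ throughout, so that $I_Q=0=Z$. A cell that survives round $t$ lies in $\{|\eta-\lambda|\le Ct\}$. By Lemma 1(a), the probability that $\mathcal E$ holds and round $t$ is reached is $O(t)$. The corresponding probability for Step 2 is $O(w)$. This last bound is trivial for $b=b_0$.

**Bias and variance.** Condition on $Q$, the screening data and $\hat\eta_0$, and suppose that $\mathcal E$ holds and $Q$ survives. The factors $\hat\eta_i(x)-\hat\eta_0(x)$ are then independent. Each has mean $\eta_h(x)-\hat\eta_0(x)$ and $L^2$ norm $O(b/\Lambda^3)$. By (3) and Taylor's formula,
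$$|\mathbb EA_r(x)-G_b^{(r)}(\eta_h(x))|\lesssim b^{-r}\epsilon,\qquad \mathbb EA_r(x)^2\lesssim b^{-2r}.$$
Since $\hat\eta_{K+1}$ is independent of $A_1$, the conditional mean of $Z$ is $I_Q+O(\epsilon)$.

By Lemma 1(a), the functions $A_r$ vanish outside a fixed subset of $Q$ of relative volume $O(v)$, where $v=b/w$. For $b=b_0$ this is trivial, because $v=1$.

Given all the $\hat\eta_i$, the mean of $Z$ is the average over $Q$ of $A_0+A_1(\eta-\hat\eta_{K+1})$. This average has $L^2$ norm $O(v)$ by Minkowski's inequality. The sampling in Step 3 adds expected variance $O(vb^{-2}/N_2)=O(v^2)$. Removing the conditioning,
$$\mathbb E[Z\mathbb 1_{\mathcal E}]=D_b+O(\epsilon),\qquad \mathbb E[Z^2\mathbb 1_{\mathcal E}]\lesssim wv^2=b^2/w.$$
The average of $N$ copies of $Z\mathbb 1_{\mathcal E}$ thus has root mean square error $O(\epsilon)$. Summing over levels and applying (4) and Chebyshev's inequality gives the error bound.

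**Labels.** On $\mathcal E$, the expected cost of screening is $\tilde O(\sum_{t\ge w}1/t)=\tilde O(1/w)$. Steps 2 and 3 have expected cost $O(w(KN_1+vN_2))=\tilde O(w/b^2)$. Since $1/w\le w/b^2$, a level costs $\tilde O(Nw/b^2)=\tilde O(\epsilon^{-2})$ labels in expectation. By Markov's inequality, a total budget of $\tilde O(\epsilon^{-2})$ suffices with probability $0.99-o(1)$.

**Pool size.** Each draw consumes $\tilde O(N_2)$ points, all from $Q^+$. By Chernoff's bound, with probability $1-o(1)$ every cell at every level belongs to $Q^+$ in $O(Nh^d+\Lambda)$ draws. A second Chernoff bound, for the number of pool points in each cell, shows that no cell is exhausted if the level receives
$$\tilde O\big((N+h^{-d})N_2\big)=\tilde O\Big(\frac1{b\epsilon^2}+\frac{w}{b^3h^d}\Big)$$
points. The first term is at most $\epsilon^{-(2\alpha+1)/\alpha}$.

For $b\ge\bar h$, the second term is $O(\bar h^{-d-2})=O(\epsilon^{-(d+2)/(2\alpha-1)})$. For $\epsilon^{1/\alpha}\le b\le\bar h$, it is of order $b^{-3}(\epsilon/b^{\alpha-1})^{(1-d)/\alpha}$. This is a monomial in $b$, so it is largest at an endpoint. The endpoint values are $\epsilon^{-(3\alpha+d-1)/\alpha^2}$ and $\epsilon^{-(d+2)/(2\alpha-1)}$. This proves Theorem 2. ∎

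**Proof of Corollary 1.** For $F(\lambda)$, run either algorithm with $\epsilon/\Lambda^4$ in place of $\epsilon$.

For the quantile, first compute a kernel estimate of $\eta$ from $\lceil\Lambda^2\rceil$ labels, with a small constant bandwidth. With probability $1-o(1)$, it is uniformly within $b_0/2$ of $\eta$. Its $\delta$-quantile is then the centre of an interval of length $b_0$ containing $\lambda_\delta$. At every threshold in this interval, $\eta$ is $(L,\kappa/2)$-regular.

Bisect the interval $O(\Lambda)$ times. At each midpoint, estimate $F$ by the median of $O(\Lambda)$ independent runs on fresh parts of the pool, and compare the result with $\delta$. With probability $1-o(1)$, all these estimates are within $\epsilon$.

By Lemma 1(a), $F(\lambda_\delta)=\delta$. By Lemma 1(b), a comparison can then be wrong only if the midpoint is within $O(\epsilon)$ of $\lambda_\delta$. So the final interval is within $O(\epsilon)$ of $\lambda_\delta$. Rescaling $\epsilon$ completes the proof. ∎

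## Appendix D: Proof of Theorem 3

### D.1 Reduction to testing

Write $x=(x_1,y)$. Choose a smooth periodic function $\eta_0(x_1)\in[1/4,3/4]$ that equals $1/2+x_1$ for $|x_1|\le1/8$. Let it take the value $1/2$ at just one other point $x_1=\zeta\in[0.4,0.6]$, where it crosses downward. This can be done so that $\eta_0$ is $(L/2,3\kappa)$-regular uniformly in $\zeta$.

All our perturbations are supported near $x_1=0$, are bounded in $C^\alpha$ by a constant depending only on $\alpha$ and $d$, and are $o(1)$ in $C^1$. For each $y$, the perturbed function equals $1/2$ at a unique point $x_1=\xi(y)$ near zero, and
$$F(1/2)=1-\zeta+\int\xi(y)\,dy.$$

We construct pairs of priors under which, with probability $1-o(1)$, $\int\xi$ lies on opposite sides of a fixed interval of length $C_1\epsilon$. Here $C_1$ is a large constant. We choose $\zeta=1/2+o(1)$ so that the corresponding interval for $F(1/2)$ is centred at $1/2$.

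The median is then $1/2+o(1)$, so the assumptions hold both at $1/2$ and at the median. By Lemma 1(a), the medians under the two priors lie on opposite sides of $[1/2-\epsilon,1/2+\epsilon]$. An $\epsilon$-accurate algorithm for either problem therefore yields a test whose two error probabilities are at most $1/4+o(1)$.

Condition on the inputs and on the algorithm's random seed. Let $\mathrm{KL}$ be the divergence between the two laws of the transcript. By Pinsker's inequality,
$$\text{the bound }\mathrm{KL}\le0.01\text{ cannot hold on an event of probability at least }0.9.\tag{7}$$

The following lemma handles adaptivity. A related reduction appears in Lee and Valiant (2021).

**Lemma 3.** *Suppose that, under both hypotheses, the label vectors of disjoint cells and of their complement are independent, and that the law on the complement is the same. Suppose every deterministic strategy that queries only cell $i$ has divergence at most $c_i\mathbb ET+c_i'$, where $T$ is its number of queries. Then*
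$$\mathrm{KL}\le\sum_i(c_i\mathbb ET_i+c_i'),$$
*where $T_i$ counts the algorithm's queries in cell $i$. All expectations are under the first hypothesis.*

*Proof.* The probability of a transcript is a product of factors, one for each cell and one for the complement. Each factor is the probability that the points queried there carry the recorded labels. The log-likelihood ratio is therefore a sum over cells. Given all labels outside cell $i$, the algorithm acts on cell $i$ as a deterministic strategy. Apply the hypothesis and average. ∎

Below, $\psi$ is a smooth function with values in $[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$.

### D.2 A thin slab

Let $a=C_1\epsilon$ and $b=a^{1/\alpha}$. Compare $\eta_0$ with $\eta_0-a\psi(x_1/b)$, for which $\xi=a$. With probability at least $0.9$, the slab contains $O(mb)$ pool points, so $\mathrm{KL}\lesssim a^2\min(n,mb)$. By (7),
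$$n\gtrsim\epsilon^{-2},\qquad m\gtrsim\epsilon^{-(2\alpha+1)/\alpha}.\tag{8}$$

### D.3 Random signs

Assume $d\ge2$. Tile the slab $|x_1|\le h/2$ by $h^{1-d}$ cubes of side $h$, with centres $(0,y_i)$. Let $a=h^\alpha$. Fix a nonzero smooth $\chi_0$ supported in $(-1/2,1/2)^{d-1}$, with $\int\chi_0=0$.

The first hypothesis is $\eta_0$. Under the second, in cell $i$,
$$\eta=\eta_0-\sigma_ia\,\psi(8x_1/h)\,(1+x_1/h)\,\chi_0\big((y-y_i)/h\big),$$
where the $\sigma_i$ are independent uniform signs.

**Separation.** With $t=\sigma_ia\chi_0((y-y_i)/h)$, the root is
$$\xi=\frac{t}{1-t/h}=t+\frac{t^2/h}{1-t/h}.$$
The first term integrates to zero, so $\int\xi\gtrsim h^{2\alpha-1}$. We take $h$ to be a large enough constant multiple of $\epsilon^{1/(2\alpha-1)}$, rounded so that $1/h$ is an integer.

**Divergence.** Suppose cell $i$ contains $M_i$ pool points. Let $U_t$ be the log-likelihood ratio between $\sigma_i=1$ and $\sigma_i=-1$ after $t$ queries in that cell. The posterior mean of $\sigma_i$ is $\tanh(U_t/2)$. By the chain rule, a single-cell strategy has divergence at most
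$$Ca^2\,\mathbb E\sum_{t=1}^{T-1}\min(1,U_t^2).$$
Under $\eta_0$, the increments of $U_t$ are $O(a)$ and have conditional means $O(a^2)$. Doob's inequality gives
$$\mathbb E\max_{t\le T}U_t^2\lesssim(a^2+a^4M_i)\,\mathbb ET.$$
If $a^2(M_i-1)\le1$, the divergence is therefore $O(a^4(M_i-1)_+\mathbb ET)$. Otherwise, the same bound follows from $\min(1,U_t^2)\le1$.

With probability at least $0.9$, we have $\sum_iM_i(M_i-1)\lesssim m^2h^{d+1}$ and $\max_iM_i\lesssim mh^d+\Lambda$. Since $T_i\le M_i$ and $\sum_iT_i\le n$, Lemma 3 gives
$$\mathrm{KL}\lesssim h^{4\alpha}\min\{m^2h^{d+1},\ n(mh^d+\Lambda)\}.$$
By (7),
$$m\gtrsim\epsilon^{-\frac{4\alpha+d+1}{4\alpha-2}},\qquad n\gtrsim\frac{\epsilon^{-2}}{m\epsilon^{(d+2)/(2\alpha-1)}+\Lambda\epsilon^{2/(2\alpha-1)}}.\tag{9}$$

### D.4 A hidden phase

Assume
$$d-1>2\alpha(\alpha-1).\tag{10}$$
Let $a$ be a large constant multiple of $\epsilon$, and set
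$$b=a^{1/\alpha},\qquad R=\lceil\Lambda^2\rceil,\qquad A=Rb,\qquad H\asymp A^{1/\alpha},$$
with $1/H$ an integer. Note that $a\ll b\ll A\ll H$. Tile the slab $|x_1|\le H/2$ by $H^{1-d}$ cubes of side $H$.

Fix smooth functions $\chi$ and $\chi_1$ with values in $[0,1]$. The function $\chi$ is supported in $(-1/2,1/2)^d$ and equals $1$ on $[-1/4,1/4]^d$. The function $\chi_1$ is nonzero and supported in $[-1/4,1/4]^{d-1}$. In cell $i$, with $u=(y-y_i)/H$, let
$$\eta=\eta_0-\theta_i\,\chi(x_1/H,u)-\sigma_ia\cos(\pi x_1/b)\,\psi(x_1/A)\,\chi_1(u).$$
The variables $\theta_i/b$ are i.i.d. $\mathrm{Binomial}(R,1/2)$. Under hypothesis $\pm$, we set $\sigma_i=\pm(-1)^{\theta_i/b}$.

The first perturbation has height $O(H^\alpha)$ and length scale $H$. The second has height $b^\alpha$ and length scales at least $b$. Both therefore meet the requirements of Section D.1.

**Separation.** Where $\chi_1(u)>0$, the root satisfies
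$$\xi=\theta_i\pm a\,\chi_1(u)\cos\big(\pi(\xi-\theta_i)/b\big).$$
The cosine is at least $1/2$, because $|\xi-\theta_i|\le a\ll b$. Elsewhere, the oscillation does not affect the root.

Let $\Phi(\theta)$ be the value of $\int\xi$ without the oscillation. Under hypothesis $\pm$, we have $\pm(\int\xi-\Phi(\theta))\gtrsim a$. The law of $\Phi(\theta)$ is the same under both hypotheses, and (10) gives
$$\operatorname{Var}\Phi(\theta)\lesssim A^2H^{d-1}=\tilde O\big(b^{2+(d-1)/\alpha}\big)=o(a^2).$$
Chebyshev's inequality gives the required separation.

**Short transcripts.** Fix a deterministic single-cell strategy, with transcript probabilities $p_\pm(\omega)$. Its divergence is $\sum_\omega\phi(p_+(\omega),p_-(\omega))$, where
$$\phi(p,p')=p\log(p/p')-p+p'.$$
The function $\phi$ is jointly convex, and $0\le\phi(p,p')\le|p-p'|\,|\log(p/p')|$. Call a transcript *short* if it has at most $T_0=\lfloor A^{-2}\rfloor$ queries, and *long* otherwise.

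For a fixed sign $\sigma$, the probability $p_\sigma(\omega;\theta)$ is a polynomial in $\theta$, which we extend to complex arguments. For $p\in[1/8,7/8]$ and complex $v$, we have $|p+v|\le p+\operatorname{Re}v+|v|^2/(2p)$. Hence
$$|p+v|+|1-p-v|\le1+8|v|^2.$$
Induction over the query tree gives, for $|\theta|=2A$,
$$\sum_{\omega\text{ short}}|p_\sigma(\omega;\theta)|\le(1+32A^2)^{T_0}\le C.$$
By Cauchy's formula, the absolute values of the coefficients of $\theta^k$, summed over short transcripts, are at most $C(2A)^{-k}$.

Let $\mathbb E_{\rm even}$ and $\mathbb E_{\rm odd}$ denote expectation given the parity of $\theta/b$. They agree on polynomials of degree less than $R$, since $\sum_j(-1)^j\binom Rj j^k=0$ for $k<R$. Moreover,
$$p_+(\omega)-p_-(\omega)=\frac12\sum_{\sigma=\pm1}\sigma\,(\mathbb E_{\rm even}-\mathbb E_{\rm odd})\,p_\sigma(\omega;\theta).$$
As $0\le\theta\le A$, it follows that $\sum_{\omega\text{ short}}|p_+(\omega)-p_-(\omega)|\lesssim2^{-R}$. On short transcripts, $|\log(p_+/p_-)|\lesssim T_0$. They therefore contribute $O(T_02^{-R})$ to the divergence, which is $o(1)$ even after summing over all cells.

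With probability $1-o(1)$, every cell contains $O(mH^d+\Lambda)$ pool points. If $mH^d\le cT_0$ for a small constant $c$, then all transcripts are short, which contradicts (7). Hence
$$m\ge\Lambda^{-C}\epsilon^{-(2\alpha+d)/\alpha^2}.\tag{11}$$

**Long transcripts.** Suppose $m\le\epsilon^{-(3\alpha+d-1)/\alpha^2}$. With probability $1-o(1)$, each cell has at most $M=C(mAH^{d-1}+\Lambda)$ pool points in the support of the oscillation. Here $M=\tilde O(b^{-2})$, so $a^2MR\le1$.

Given $\theta$, the two hypotheses differ only at these points. Let $U$ be their log-likelihood ratio given $\theta$. It has at most $M$ nonzero increments, each of size $O(a)$ and conditional mean $O(a^2)$. Azuma's inequality gives
$$\mathbb P_+\big(|U|>Ca\sqrt{Mt}\big)\le2e^{-t},\qquad t\ge1.$$
The law of $\theta$ is the same under both hypotheses. By convexity of $\phi$, long transcripts contribute at most
$$\mathbb E_+\big[(U-1+e^{-U})\mathbb 1\{T>T_0\}\big]\le\mathbb E_+\big[U^2e^{|U|}\mathbb 1\{T>T_0\}\big]\lesssim a^2MR\,\frac{\mathbb E_+T}{T_0}+e^{-R/2}.$$
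In the last step we split at $|U|=Ca\sqrt{MR}$, using Markov's inequality for $T$ below that value and Cauchy–Schwarz above it.

Lemma 3 now gives $\mathrm{KL}\lesssim a^2MRA^2n+o(1)$. By (7),
$$n\ge\frac{\Lambda^{-C}\epsilon^{-2}}{m\epsilon^{(3\alpha+d-1)/\alpha^2}+\epsilon^{2/\alpha}}.\tag{12}$$
For larger $m$, (12) follows from (8).

### D.5 Completing the proof

The bound $n\gtrsim\epsilon^{-2}$ is part of (8). If the first term attains the maximum in $\nu$ or in $\mu$, the corresponding claim also follows from (8).

If the second term attains the maximum and exceeds the first, then $d\ge2$, and (9) applies.

If the third term attains the maximum and exceeds the first, then $3\alpha+d-1>\alpha(2\alpha+1)$. For $\nu$, this uses $2\alpha+d<3\alpha+d-1$. This inequality is (10), so (11) and (12) apply. Since $\epsilon^{2/\alpha}\le\epsilon^{2/(2\alpha-1)}$, they give the stated bounds. ∎
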